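# One Edge at a Time: A Simple Proof of the Privacy Guarantee of GOPA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the GOPA protocol of Dellenbach, Bellet and Ramon, users average their private values after masking them with noise that cancels along the edges of a network. The main theorem on this protocol gives the exact posterior variance of each private value in terms of the Laplacian of the graph of honest users. We give an elementary proof of this theorem in its full generality. To each edge we attach a combination of three variables which, by one scalar cancellation, is independent of everything the adversary sees. Summing these combinations around each user gives the result. The proof needs neither the Gaussian conditioning formula nor the covariance matrix of the observations. The same variables yield the accompanying neighborhood bound by one application of the Cauchy–Schwarz inequality.

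## 1 Introduction

Many learning tasks require only averages of the data held by a population of users. An average can be computed without disclosing its terms: neighboring users agree on a random number, which one adds to their value and the other subtracts. Dellenbach, Bellet and Ramon (2018) built the GOPA protocol on this idea and determined how well it resists a coalition of malicious users. For Gaussian values and noise, an honest user $u$ keeps a fraction

$$1-\big[(I+\alpha L^H)^{-1}\big]_{uu}$$

of the prior variance. Here $\alpha$ is the ratio of noise variance to prior variance, and $L^H$ is the Laplacian of the graph of honest users.

The goal of this paper is to prove this formula with as little machinery as possible. The existing arguments compute the joint distribution of what the adversary sees and then condition on it. We instead write down variables about which the adversary learns nothing. This is easier because each of them involves a single edge, and checking that it stays hidden does not depend on the shape of the network. The Laplacian then appears directly from its definition as a sum over neighbors.

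Section 2 recalls the model, and Section 3 reviews earlier arguments and the ideas we borrow. Section 4 states and interprets the results. The proofs are in the supplementary material, starting with the main one in Appendix A.

## 2 Preliminaries

We work in the setting of Dellenbach et al. (2018). Users are the vertices of a fixed, public, undirected graph $G=(U,E)$, and user $v$ has a private value $X_v\in\mathbb R$. Any two neighbors $v,w$ share a noise term $\delta_{v,w}=-\delta_{w,v}$. User $v$ forms the noisy value

$$\widetilde X_v=X_v+\sum_{w\in N(v)}\delta_{v,w},$$

where $N(v)$ is the neighborhood of $v$. The noisy values are then averaged by gossip.

### 2.1 Adversary Model

A set $U^H$ of users is honest. The others collude and may send arbitrary values. Let $G^H$ be the subgraph induced by $U^H$, with neighborhoods $N^H(v)$ and Laplacian $L^H$, defined by

$$(L^Hx)_v=\sum_{w\in N^H(v)}(x_v-x_w).$$

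From now on, vectors and matrices are indexed by $U^H$.

The adversary's view $\mathcal I$ consists of its own values, the graph, all noisy values, and the noise on every edge with a malicious endpoint. Subtracting the noise it knows, the adversary obtains

$$Y_v=X_v+\sum_{w\in N^H(v)}\delta_{v,w},\qquad v\in U^H. \tag{1}$$

Conversely, the honest values and the noise on the edges of $G^H$ affect the rest of the execution only through $Y$. Let $\omega$ collect all other inputs and random choices, including those of the adversary. Whatever strategy the adversary follows,

$$Y\text{ is a function of }\mathcal I,\qquad \mathcal I\text{ is a function of }(Y,\omega). \tag{2}$$

### 2.2 Privacy Model

Each honest value has prior $\mathcal N(0,\sigma_X^2)$ with $\sigma_X^2>0$. Each edge of $G^H$ carries one noise variable with law $\mathcal N(0,\sigma_\delta^2)$, where $\sigma_\delta^2\ge0$. As in the original analysis, these variables are independent of one another and of $\omega$. The privacy of user $u$ is measured by $\operatorname{var}(X_u\mid\mathcal I)/\operatorname{var}(X_u)$.

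We put

$$\alpha=\sigma_\delta^2/\sigma_X^2,\qquad M=(I+\alpha L^H)^{-1}.$$

The inverse exists because $L^H$ is positive semidefinite. Indexing $M$ by all users, as the original statement does, leaves its entries at honest users unchanged.

## 3 Background and Related Work

### 3.1 Proofs by Gaussian Conditioning

For jointly Gaussian vectors $P,Q$ with $\operatorname{cov}(Q)$ invertible, the conditioning formula states that

$$\operatorname{cov}(P\mid Q)=\operatorname{cov}(P)-\operatorname{cov}(P,Q)\operatorname{cov}(Q)^{-1}\operatorname{cov}(Q,P). \tag{3}$$

We compare our proof with two arguments based on it. The first is the only written proof of the theorem that we know of.

**Baseline 1** (Dellenbach et al., 2018). Encode (1) by the matrix $[\,I\ \ B\,]$, where $B$ is an oriented incidence matrix of $G^H$. Complete it to an invertible matrix and apply (3) in the new coordinates. Return to $X_u$ through a pseudo-inverse, and simplify using $BB^\top=L^H$.

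The change of coordinates can be skipped. This gives the simplest argument previously known to us, which we regard as folklore.

**Baseline 2.** Show that $\operatorname{cov}(Y)=\sigma_X^2I+\sigma_\delta^2L^H$ and $\operatorname{cov}(X,Y)=\sigma_X^2I$, and substitute in (3).

Baseline 2 leaves the conditioning to (3). To make it self-contained, one forms the regression residual $X-\operatorname{cov}(X,Y)\operatorname{cov}(Y)^{-1}Y$ and shows by a matrix calculation that it is uncorrelated with $Y$, hence independent of it.

We keep the classical idea of splitting $X$ into a known part and an independent part. We dispense with both the computation of $\operatorname{cov}(Y)$ and the regression. They are replaced by the scalar identity $\alpha\sigma_X^2-\sigma_\delta^2=0$ and a sum over neighbors.

Later work on canceling Gaussian noise uses other privacy notions, and also goes through the covariance of the observations. Gupta et al. (2020) derive the Laplacian covariance of the masks from the incidence matrix and bound a Kullback–Leibler divergence. Sabater et al. (2020) add independent noise to GOPA and prove differential privacy. Allouah et al. (2024) treat decentralized learning, with a privacy accountant that uses the diagonal of an inverse of the same form as $M$.

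### 3.2 Gaussian Independence

The one result on Gaussian independence that we need is the following.

**Fact 1.** *Let $P,Q$ be centered, jointly Gaussian vectors, possibly degenerate. If every coordinate of $P$ is uncorrelated with every coordinate of $Q$, then $P$ and $Q$ are independent.*

Indeed, $\operatorname{var}(a^\top P+b^\top Q)=\operatorname{var}(a^\top P)+\operatorname{var}(b^\top Q)$ for all $a,b$. A centered Gaussian $Z$ satisfies $\mathbb E e^{iZ}=e^{-\operatorname{var}(Z)/2}$, so the joint characteristic function factorizes.

A familiar consequence is that the sum and the difference of two i.i.d. Gaussians are independent. Our cancellation is a network version of this observation. It is also an instance of the classical orthogonality of stars and cycles in an electrical network (see Lyons and Peres, 2016, Chapter 2). If an extra vertex is joined to all honest users, the $Y_v$ correspond to stars, and our edge variables correspond to triangles through the extra vertex. No result from that theory is used below.

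## 4 Privacy Guarantees of GOPA

The following is Theorem 1 of Dellenbach et al. (2018), together with the posterior law. The graph $G^H$ need not be connected.

**Theorem 1** (Privacy guarantees). *For every honest user $u$, almost surely,*

$$\frac{\operatorname{var}(X_u\mid\mathcal I)}{\operatorname{var}(X_u)}=1-M_{uu}.$$

*Moreover, the law of $X_u$ given $\mathcal I$ is Gaussian with mean $(MY)_u$.*

The proof rests on the edge variables

$$\rho_{v,w}=\alpha(X_v-X_w)-\delta_{v,w}.$$

To see why they stay hidden, suppose the adversary observes a large $Y_v$. This is evidence both for a large $X_v$ and for a large $\delta_{v,w}$, in proportion to their variances. The weight $\alpha$ makes the two effects cancel in $\rho_{v,w}$.

The same variables give the neighborhood bound of Dellenbach et al. (2018, Proposition 2). It was originally obtained by comparing $G^H$ with a star and diagonalizing the Laplacian of the star.

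**Proposition 1** (Neighborhood bound). *If the honest user $u$ has $d$ honest neighbors, then*

$$\frac{\operatorname{var}(X_u\mid\mathcal I)}{\operatorname{var}(X_u)}\ge\frac{\alpha d}{1+\alpha(d+1)}.$$

Two variants of the model require only a change in the definition of $\rho$ (see Appendix C).

**Remark 1** (Unequal variances). Dellenbach et al. note that the prior variances may differ between users. The noise variances may differ as well. Let $X_v$ have variance $\sigma_v^2>0$ and let $\delta_{v,w}$ have variance $c_{vw}\ge0$. Then Theorem 1 holds with $M=D(D+L_c)^{-1}$, where $D=\operatorname{diag}(\sigma_v^2)$ and $L_c$ is the Laplacian of $G^H$ with edge weights $c_{vw}$.

**Remark 2** (Repeated runs). Suppose the protocol is run $k$ times with the same graph, honest users and private values, and with fresh noise each time. Then Theorem 1 holds for the combined view, with $\alpha$ replaced by $\alpha/k$ and $Y$ by its average over the runs.

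## 5 Conclusion

The privacy formula of GOPA follows from a property of single edges: the noise on an edge differs from $\alpha$ times the gap between the two private values by a quantity independent of the adversary's view. This property also gives the neighborhood bound, and it adapts directly to unequal variances and repeated runs.

---

# SUPPLEMENTARY MATERIAL

## Appendix A  Proof of Theorem 1

For honest neighbors $v,w$, let $\rho_{v,w}=\alpha(X_v-X_w)-\delta_{v,w}$. By (1),

$$\operatorname{cov}(\rho_{v,w},Y_v)=\alpha\sigma_X^2-\sigma_\delta^2=0.$$

The same holds for $Y_w$ because $\rho_{v,w}=-\rho_{w,v}$, and no other coordinate of $Y$ shares a variable with $\rho_{v,w}$. By Fact 1, the whole family $\rho$ is independent of $Y$. Since $\omega$ is independent of $(\rho,Y)$, it follows from (2) that $\rho$ is independent of $\mathcal I$.

Let $r_v=\sum_{w\in N^H(v)}\rho_{v,w}$. Adding $r_v$ to $Y_v$ cancels the noise and leaves $X_v+\alpha(L^HX)_v$. Thus $Y+r=(I+\alpha L^H)X$, that is,

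$$X=MY+Mr. \tag{4}$$

The first term is a function of $\mathcal I$, and the second is a centered Gaussian vector independent of $\mathcal I$. Hence, given $\mathcal I$, the value $X_u$ is Gaussian with mean $(MY)_u$ and variance

$$\operatorname{var}\big((Mr)_u\big)=\operatorname{cov}\big(X_u,(Mr)_u\big)=\operatorname{cov}\big(X_u,X_u-(MY)_u\big)=\operatorname{var}(X_u)\,(1-M_{uu}). \tag{5}$$

The first two equalities follow from (4) and the independence of $r$ and $Y$. The last holds because $X_u$ appears in (1) only in $Y_u$, with coefficient one. ∎

## Appendix B  Proof of Proposition 1

The claim is trivial if $\alpha d=0$, so assume $\alpha d>0$. The variable

$$r_u=\alpha dX_u-\sum_{w\in N^H(u)}(\alpha X_w+\delta_{u,w})$$

is a sum of independent terms, so $\operatorname{var}(r_u)=\sigma_X^2\,\alpha d\,(1+\alpha(d+1))$. Since $r_u$ is independent of $Y$, equation (4) gives

$$\operatorname{cov}\big((Mr)_u,r_u\big)=\operatorname{cov}(X_u,r_u)=\sigma_X^2\,\alpha d.$$

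By the Cauchy–Schwarz inequality,

$$\operatorname{var}(X_u\mid\mathcal I)=\operatorname{var}\big((Mr)_u\big)\ge\frac{(\sigma_X^2\,\alpha d)^2}{\operatorname{var}(r_u)}=\sigma_X^2\,\frac{\alpha d}{1+\alpha(d+1)}.\qquad ∎$$

## Appendix C  Details on Remarks 1 and 2

In both cases we again put $r_v=\sum_{w\in N^H(v)}\rho_{v,w}$.

### C.1 Unequal Variances

Take

$$\rho_{v,w}=c_{vw}\Big(\frac{X_v}{\sigma_v^2}-\frac{X_w}{\sigma_w^2}\Big)-\delta_{v,w}.$$

Its covariance with $Y_v$ is $c_{vw}-c_{vw}=0$, so $\rho$ is independent of $\mathcal I$ as in Appendix A. Summing over neighbors gives $Y+r=(D+L_c)D^{-1}X$. This is (4) with $M=D(D+L_c)^{-1}$. The calculation (5) does not use the symmetry of $M$, so it applies unchanged. ∎

### C.2 Repeated Runs

Let $\delta^{(j)}$ and $Y^{(j)}$ be the noise and the vector (1) in run $j$, and let $\overline Y=\frac1k\sum_jY^{(j)}$. Property (2) holds with $(Y^{(1)},\dots,Y^{(k)})$ in place of $Y$. Take

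$$\rho_{v,w}=\frac1k\Big(\alpha(X_v-X_w)-\sum_{j=1}^k\delta^{(j)}_{v,w}\Big).$$

Its covariance with each $Y_v^{(j)}$ is $(\alpha\sigma_X^2-\sigma_\delta^2)/k=0$, so $\rho$ is independent of the combined view as in Appendix A. Summing over neighbors gives $\overline Y+r=(I+\frac\alpha kL^H)X$. Therefore (4) and (5) hold with $\overline Y$ in place of $Y$ and with $M=(I+\frac\alpha kL^H)^{-1}$. ∎
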